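\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Image}{Image}
\newcommand\K{\mathbf{K}}
\newcommand\HH{\mathbf{H}}
\newcommand\G{\mathbf{G}}
\newcommand\I{\mathbf{I}}
\newcommand\m{\mathbf{m}}
\newcommand\ch{\mathcal{H}}
\newcommand\bmu{\boldsymbol{\mu}}
\newcommand\pr[1]{\ket{#1}\!\bra{#1}}

\begin{document}
\title{A Quantum EL Theorem with Entanglement\\ in Place of the Halting Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Quantum EL Theorem finds a simple state in the image of a large projection, at the price of the projection's information about the halting sequence. We show that entanglement, measured by bond dimension, can replace that term. If an $n$ qubit subspace of dimension $2^m<2^n$ is spanned by states of bond dimension at most $\chi\le 2^{n/2}$, then it contains a state of complexity at most $n-m+2\log\chi$. We also determine how far the complexity of the simplest state can exceed the negative logarithm of the subspace's algorithmic probability. Over all dimensions, the worst case is $2\log\chi$ when the spanning states are orthogonal and $(n+4\log\chi)/3$ when they need not be. For product states these values are $0$ and $n/3$. These bounds hold up to $O(\log n)$ and are optimal to that precision.
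\end{abstract}

\section{Introduction}

The coding theorem of Algorithmic Information Theory equates the complexity of a string with the negative logarithm of its algorithmic probability. For sets of strings this fails: the incompressible strings of length $n$ form a large set with no simple member. The EL Theorem \citep{Levin16,Epstein19} says that every such set is exotic, meaning that it has high mutual information with the halting sequence $\ch$.

\citet{Epstein23} carried this over to projections $P$ on $n$ qubits. Write $\HH(P)$ for the least complexity, in the sense of \citet{Vitanyi00}, of a state in the image of $P$. His Quantum EL Theorem bounds $\HH(P)$ by $3(n-m)+\I(P;\ch)$, up to logarithmic terms, for elementary $P$ of rank $2^m$.

However, the classical counterexample does not survive quantization. The span of the incompressible strings is exotic, yet it contains a simple state, because the sum of those strings has constant fidelity with the uniform superposition. This suggests a question.\medskip

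\noindent\textbf{Question.} \textit{Which projections need the halting term? Must they be entangled, and if so, how much?}\medskip

In this paper we answer the question with entanglement measured by bond dimension, the largest Schmidt rank across a cut of the line of qubits. We compare $\HH(P)$ with two benchmarks. One is $n-m$. The other, which is finer, is $\G(P)=-\log\Tr\bmu P$, where $\bmu$ is the universal semi-density matrix of \citet{Gacs01}. For $0\le m<n$ and $1\le\chi\le2^{n/2}$, the worst cases are as follows, each up to $O(\log n)$. The last column is a worst case over all ranks.

\begin{center}
\begin{tabular}{lcc}
\hline
The image of $P$ is spanned by & $\HH(P)$ at rank $2^m$ & $\HH(P)-\G(P)$\\
\hline
orthogonal product states & $n-m$ & $0$\\
product states & $n-m$ & $n/3$\\
orthogonal states of bond dimension $\le\chi$ & $n-m+2\log\chi$ & $2\log\chi$\\
states of bond dimension $\le\chi$ & $n-m+2\log\chi$ & $(n+4\log\chi)/3$\\
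arbitrary states & $2n-m$ & $n$\\
\hline
\end{tabular}
\end{center}

The upper bounds (Corollary \ref{cor:mps}) apply to exotic and even uncomputable projections. The matching examples (Theorem \ref{thr:tight}) are elementary. The example that attains $n/3$ is built from generic Reed--Solomon codes. The results concern exact Schmidt rank, and we make no claim about entanglement entropy. The first row includes a coding theorem for arbitrary sets (Corollary \ref{cor:sets}).\medskip

\noindent\textbf{Claim.} \textit{For every nonempty set of $n$ bit strings, the negative logarithm of its algorithmic probability equals, up to $O(\log n)$, the complexity of the simplest superposition of its members.}\medskip

We also show that a tensor product of two $n$ qubit projections of rank $2^m$ obeys the bound $3(n-m)+O(\log n)$ with no halting term, and that here the coefficient $3$ is optimal. The last section applies the results to the compression of qubit sources.

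\section{Related Work}

The closest work is \citet{Epstein23}, together with the extended coding theorem of \citet{Epstein20}. The latter shows that the complexities of Vit\'anyi and G\'acs agree on a pure state, up to logarithmic terms and the state's information with $\ch$. Its argument also bounds $\HH(P)$ by about $\G(P)+\I(P;\ch)$ for elementary $P$. These bounds deteriorate as $P$ becomes exotic, and we do not use them. For rank one projections, \citet{Gacs01} proved $\HH\le4\G+2\log\G+O(1)$ and found states with $\HH>2n-2\log n$. Those states give the case $m=0$ of the entry $2n-m$ in the table, and Lemma \ref{lmm:avoid} extends the idea behind them.

Several of our tools have earlier sources. Lemma \ref{lmm:flat} combines the use of the leading bits of $\Tr\bmu$ in \citet{Gacs01} with the dyadic blocks of algorithmic statistics \citep{GTV01}. Lemma \ref{lmm:sample} is a net and concentration argument of the kind used by \citet{HLSW04} and by \citet{LW17}, whose channel approximation theorem corresponds to rank one bipartite product tests. Bounding a hitting set by counting parameters goes back to \citet{HS80}. The $n/3$ example uses a code of the type introduced by \citet{Tanner81}, limits of the sort familiar from border rank, and a theorem of \citet{BGM23} in the form given by \citet{AGL24}.

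\section{Conventions}

Logarithms are binary and $\log^+x=\max\{0,\log x\}$. We work on $n$ qubits and set $N=2^n$. Prefix complexity $\K$ and algorithmic probability $\m(x)=\sum\{2^{-\|p\|}:U(p)=x\}$ are defined by a universal prefix-free machine $U$, and are always conditional on $n$. We write $a\lesssim b$ for $a\le b+O(\log n)$, where the constant depends only on $U$. We assume throughout that $n$ is larger than a fixed constant. Matrices carry the operator norm and the positive semidefinite order $\preceq$.

A state is a unit vector. A state or matrix is \emph{elementary} if its entries lie in $\mathbb{Q}[i]$. Elementary states are dense in the sphere, and elementary projections are dense among the projections of each rank. Summing over elementary states, let
$$\bmu=\sum_\psi\m(\psi)\pr{\psi}.$$
The basis states give $\bmu\succeq2^{-n-O(1)}I$. As in \citet{Gacs01}, every elementary density matrix $\sigma$ satisfies
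\begin{equation}\label{eq:univ}
\bmu\succeq2^{-\K(\sigma)-O(1)}\sigma.
\end{equation}
Indeed, from $\sigma$ one can compute a rational mixture $\sigma'$ of elementary states with $\sigma\preceq\sigma'+I/N$.

A vector has \emph{bond dimension} at most $\chi$ if, for each $j$, its Schmidt rank between the first $j$ qubits and the rest is at most $\chi$. Product vectors have bond dimension $1$, and no vector has bond dimension above $2^{\lfloor n/2\rfloor}$. Bond dimension is subadditive under sums of vectors.

\section{Quantum Projections}

In \citet{Epstein23}, the complexity of a state $\ket\phi$ is the minimum of $\K(\psi)-\log|\braket{\phi|\psi}|^2$ over elementary states $\ket\psi$. The largest value of $|\braket{\phi|\psi}|^2$ over states $\ket\phi\in\Image(P)$ is $\bra\psi P\ket\psi$. So the following definition agrees with the meaning of $\HH(P)$ in the introduction.

\begin{dff}[Complexity of an Operator]
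For nonzero $E\succeq0$,
$$\HH(E)=\min\{\K(\psi)-\log\bra\psi E\ket\psi:\ket\psi\text{ is an elementary state}\},\qquad\G(E)=-\log\Tr\bmu E.$$
\end{dff}

We have $\G(E)\le\HH(E)$ and $\G(E)\le n-\log\Tr E+O(1)$. The functions $2^{-\HH(E)}$ and $2^{-\G(E)}$ are monotone, subadditive and $1$-Lipschitz in $E$. In particular $\HH$ and $\G$ are continuous.

The upper bounds have two steps. We first show that $\G(E)$ is always attained by a single \emph{mixed} state. We then replace that state by a short list of pure states.

\begin{lmm}\label{lmm:flat}
For each nonzero $E\succeq0$ there is an elementary projection $\Pi$, of some rank $w$, with
$$\K(\Pi)+\log w-\log\Tr\Pi E\lesssim\G(E)\qquad\text{and}\qquad\frac{\Tr\Pi E}{w}\ge8\cdot4^{-n}\Tr E.$$
\end{lmm}

\begin{proof}
Enumerate the programs that output elementary states. Give them consecutive intervals starting from $0$, with length $2^{-\|p\|}$ for the program $p$. These intervals fill $[0,\omega)$, where $\omega=\Tr\bmu\le1$. If $\psi(s)$ is the output of the program whose interval contains $s$, then $\bmu=\int_0^\omega\pr{\psi(s)}\,ds$.

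Let $\omega_j$ be the largest multiple of $2^{-j}$ strictly below $\omega$. Then $\omega_0=0$, and $\omega_j-\omega_{j-1}$ is $0$ or $2^{-j}$. In the second case put
$$\rho_j=2^j\int_{\omega_{j-1}}^{\omega_j}\pr{\psi(s)}\,ds.$$
The enumeration passes $\omega_j$ after finitely many steps. So $\rho_j$ is an elementary density matrix computable from $(j,\omega_j)$, and $\K(\rho_j)\le j+O(\log(j+1))$.

The part of the integral beyond $\omega_J$ contributes at most $2^{-J}\Tr E$ to $\Tr\bmu E$. For a suitable $J=n+O(1)$ this is at most half of $\Tr\bmu E$. Hence some $j\le J$ has $2^{-j}\Tr\rho_jE\ge\Tr(\bmu E)/(2J)$. For $\rho=\rho_j$ we get $\K(\rho)-\log\Tr\rho E\lesssim\G(E)$.

Let $\Pi_i$ project onto $2^i$ leading eigenvectors of $\rho$, for $0\le i\le n$. The $a$th largest eigenvalue is at most $1/a$, so $\rho\preceq2\sum_i2^{-i}\Pi_i$. Since $\Pi_n=I$, the matrix $3\sum_i2^{-i}\Pi_i-\rho$ is positive definite. It stays so for nearby elementary projections of the same ranks, and elementary projections with this property can be found from $\rho$ by search. One of them has $2^{-i}\Tr\Pi_iE\ge\Tr(\rho E)/(3n+3)$ and $\K(\Pi_i)\lesssim\K(\rho)$. This proves the first inequality. It implies $\Tr(\Pi E)/w\ge2^{-n}n^{-O(1)}\Tr E$, which gives the second.
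\end{proof}

\begin{dff}[Model]
A model $F$ with $d\ge1$ parameters is a matrix with $N$ rows and at most $N$ columns, whose entries are polynomials over $\mathbb{Q}[i]$ of degree at most $N$ in $d$ real variables. The set $\mathcal P(F)$ consists of the projections onto the span of the first $r$ columns of $F(\theta)$, over all $r\ge1$ and $\theta\in\mathbb R^d$ for which these columns are independent. If a model $f$ has one column, its values are called $f$-vectors and its size is $|f|=\K(f)+\log d$.
\end{dff}

\begin{lmm}\label{lmm:sample}
There is an absolute constant $C$ with the following property. From a model $F$ with $d$ parameters, an elementary projection $\Pi$ of rank $w\ge1$, and an integer $0\le t\le n$, one can compute $M=\lceil Cnd2^{-t}\rceil$ elementary states and a rational mixture $\sigma$ of them such that
\begin{equation}\label{eq:sample}
\Tr\sigma R\ge\frac{\Tr\Pi R}{4w}-4^{-n}\quad\text{for all }R\in\mathcal P(F)\text{ with }\max\{1,\Tr\Pi R\}\ge2^t.
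\end{equation}
\end{lmm}

\begin{proof}
Put $\delta=4^{-n}$. Let $\mathcal R$ be the set of $R$ in (\ref{eq:sample}) with $\Tr\Pi R>0$, since the others need no argument.

We first find a small net. A list of $s$ real polynomials of degree at most $\Delta$ in $d$ variables has at most $(c\Delta s)^d$ sign patterns in $\{-,0,+\}^s$, for an absolute constant $c$ \citep{Warren68,PR93}. Fix $r$, and let $A$ be the first $r$ columns of $F(\theta)$. The entries of $R=A(A^*A)^{-1}A^*$ have the form $p_{xy}(\theta)/q(\theta)$, where $q=\det A^*A>0$ and all degrees are at most $2N^2$. With $\eta=\delta/(8N)$, consider the $2^{O(n)}$ polynomials
$$\mathrm{Re}\,p_{xy}-a\eta q,\qquad\mathrm{Im}\,p_{xy}-a\eta q,\qquad a\in\mathbb Z,\ |a|\le1/\eta.$$
Two projections with the same sign pattern differ by at most $2\eta$ in each entry, and so by at most $\delta/4$ in norm. Choose one member of $\mathcal R$ for each rank and pattern that occurs in $\mathcal R$. This gives a $\delta/4$-net of $\mathcal R$ with $2^{O(nd)}$ members.

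Let $g_1,\dots,g_M$ be independent standard complex Gaussian vectors in $\Image(\Pi)$. Fix $R$ in the net, and put $\tau=\Tr\Pi R$ and $\lambda=\min\{1,\tau\}$. The eigenvalues $\lambda_a$ of $\Pi R\Pi$ lie in $[0,\lambda]$ and sum to $\tau$. The variable $X=\sum_i\bra{g_i}R\ket{g_i}$ is distributed as $\sum_{i,a}\lambda_a\xi_{i,a}$, with independent exponential variables $\xi_{i,a}$ of mean $1$. Since $1+u\ge2^u$ on $[0,1]$,
$$\Pr[X\le M\tau/2]\le e^{M\tau/(2\lambda)}\prod_a(1+\lambda_a/\lambda)^{-M}\le e^{-(\ln2-1/2)M\tau/\lambda}\le e^{-M2^t/6}.$$
The last step uses $\tau/\lambda=\max\{1,\tau\}\ge2^t$. For large $C$, these probabilities sum to less than $1/2$ over the net. By Markov's inequality, $\sum_i\|g_i\|^2\le2Mw$ with probability at least $1/2$. So for some outcome, the mixture
$$\sigma=\sum_i\pr{g_i}\Big/\sum_i\|g_i\|^2$$
has $\Tr\sigma R\ge\Tr(\Pi R)/(4w)$ on the whole net. Passing from the net to $\mathcal R$ loses at most $\delta/4+\delta/16$. Making the states elementary and the weights rational loses as little as we wish. Thus a solution of (\ref{eq:sample}) exists.

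For a given candidate, (\ref{eq:sample}) is a first-order sentence about the reals with rational coefficients. It is decidable by Tarski's theorem, so a search finds a solution.
\end{proof}

\begin{thr}[Quantum EL Theorem for Models]\label{thr:main}
Let $f$ be a one-column model.
\begin{enumerate}
\item[(a)] If $E\neq0$ is a nonnegative combination of operators $\pr v$, where each $\ket v$ is an $f$-vector, then $\HH(E)\lesssim\G(E)+|f|$.
\item[(b)] If $P$ is a projection of rank $r\ge1$ whose image is spanned by $f$-vectors, then $\HH(P)\lesssim n-\log r+|f|$.
\item[(c)] For $P$ as in (b), $\HH(P)\lesssim\G(P)+(n+2|f|)/3$.
\end{enumerate}
\end{thr}

\begin{proof}
Each state $\psi_i$ produced by Lemma \ref{lmm:sample} is determined by $(F,\Pi,t,i)$. Therefore
\begin{equation}\label{eq:index}
\K(\psi_i)\lesssim\K(F)+\K(\Pi)+\log^+(d2^{-t}).
\end{equation}
Also, for any $E$, some $i$ has $\bra{\psi_i}E\ket{\psi_i}\ge\Tr\sigma E$.

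(a) Take $\Pi$ from Lemma \ref{lmm:flat}, and apply Lemma \ref{lmm:sample} with $F=f$ and $t=0$. By linearity,
$$\Tr\sigma E\ge\frac{\Tr\Pi E}{4w}-4^{-n}\Tr E\ge\frac{\Tr\Pi E}{8w}.$$
So $\HH(E)\lesssim|f|+\K(\Pi)+\log w-\log\Tr\Pi E\lesssim|f|+\G(E)$.

(b) First let $F$ be any model with $d$ parameters, and let $P\in\mathcal P(F)$. Let $\Pi$ be any elementary projection of rank $w\ge1$ such that $\tau=\Tr\Pi P\ge8w4^{-n}$. Lemma \ref{lmm:sample} with $t=\lfloor\log^+\tau\rfloor$ gives $\Tr\sigma P\ge\tau/(8w)$. By (\ref{eq:index}),
\begin{equation}\label{eq:master}
\HH(P)\lesssim\K(F)+\K(\Pi)+\log(w/\tau)+\log^+(d/\tau).
\end{equation}
For the projection in the theorem, let $F$ consist of $2^{\lceil\log r\rceil}$ copies of $f$ in disjoint variables. Then $P\in\mathcal P(F)$ and $\K(F)\lesssim\K(f)$, and $F$ has fewer than $2r$ times as many parameters as $f$. Since $\tau\le r$,
\begin{equation}\label{eq:span}
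\HH(P)\lesssim|f|+\K(\Pi)+\log(w/\tau)+\log(r/\tau).
\end{equation}
Taking $\Pi=I$, so that $w=N$ and $\tau=r$, proves (b).

(c) Take $\Pi$ from Lemma \ref{lmm:flat} for $E=P$. Put $\tau=\Tr\Pi P$ and $g=\K(\Pi)+\log(w/\tau)$, so that $g\lesssim\G(P)$. From $\Pi$ one can compute $w$ elementary states whose uniform mixture is within $4^{-n}$ of $\Pi/w$. One of them has $\bra\psi P\ket\psi\ge\tau/w-4^{-n}r\ge\tau/(2w)$. This fact, (\ref{eq:span}) and part (b) give, in turn,
\begin{align*}
\HH(P)&\lesssim g+\log w,\\
\HH(P)&\lesssim g+|f|+\log r-\log\tau,\\
\HH(P)&\lesssim n+|f|-\log r.
\end{align*}
Adding these and using $\log(w/\tau)\le g$, we get $3\HH(P)\lesssim3g+n+2|f|$.
\end{proof}

\subsection{Weakly Entangled Projections}

Every vector of bond dimension at most $\chi$ has amplitudes of the form $(A_1^{x_1}\cdots A_n^{x_n})_{1,1}$, for some $2n$ complex $\chi\times\chi$ matrices $A_j^0,A_j^1$ \citep{Vidal03}. This is a model of degree $n$ with $4n\chi^2$ parameters. After rounding $\chi\le2^{n/2}$ up to a power of two, it has complexity $O(\log n)$, so its size is $\lesssim2\log\chi$. Theorem \ref{thr:main} therefore gives the following.

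\begin{cor}\label{cor:mps}
Let $1\le\chi\le2^{n/2}$. Let $P$ be a projection of rank $r\ge1$ whose image is spanned by states of bond dimension at most $\chi$. Then
$$\HH(P)\lesssim n-\log r+2\log\chi\qquad\text{and}\qquad\HH(P)\lesssim\G(P)+(n+4\log\chi)/3.$$
If the spanning states are orthogonal, then $\HH(P)\lesssim\G(P)+2\log\chi$.
\end{cor}

\begin{cor}\label{cor:sets}
For nonempty $D\subseteq\{0,1\}^n$ and $P_D=\sum_{x\in D}\pr x$,
$$\HH(P_D)=-\log\sum_{x\in D}\m(x)\pm O(\log n).$$
\end{cor}

\begin{proof}
The function $x\mapsto\bra x\bmu\ket x$ is a lower semicomputable semimeasure, and it is at least $\m(\ket x)$. So it is within a constant factor of $\m(x)$. Corollary \ref{cor:mps} with $\chi=1$ gives $\G(P_D)\le\HH(P_D)\lesssim\G(P_D)$.
\end{proof}

\section{Projections Without Simple States}

We now show that all three bounds of Corollary \ref{cor:mps} are attained. The basic construction makes a subspace orthogonal to the states that contribute most, and random otherwise.

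\begin{lmm}\label{lmm:avoid}
Split the qubits into two registers, the first possibly empty. Let $L$ be a subspace of the second register of dimension $D$, and let $1\le q\le D$ and $1\le r\le D/2$ be integers. Let $Q=\sum_jQ_j\neq0$, where the $Q_j$ are mutually orthogonal projections on the first register, each of rank at most $q$. Then there are rank $r$ projections $R_j$ onto subspaces of $L$ such that
$$\HH\Big(\sum_jQ_j\otimes R_j\Big)\gtrsim\G(Q\otimes I)+\log(D/q)+\log(D/r).$$
\end{lmm}

\begin{proof}
Give each elementary state $\phi$ the weight $2^{-\K(\phi)}\bra\phi Q\otimes I\ket\phi$. The weights sum to at most $T=2^{-\G(Q\otimes I)}$. Call $\phi$ \emph{heavy} if its weight exceeds $2qT/D$. There are at most $D/(2q)$ heavy states.

Fix $j$. For $e$ in an orthonormal basis of $\Image(Q_j)$, let $v_{\phi,e}$ be the projection of $(\bra e\otimes I)\ket\phi$ onto $L$. Let $L_j$ be the orthogonal complement in $L$ of the vectors $v_{\phi,e}$ with $\phi$ heavy. Its dimension $D'$ is at least $D/2$.

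A uniformly random state $u\in L_j$ has $|\braket{u|v}|^2>x\|v\|^2$ with probability at most $(1-x)^{D'-1}$, for any fixed $v$ and $0<x<1$. Set $x=40n/D$. If $x\ge1$ the probability is zero. Otherwise $D'-1\ge D/4$, and it is at most $e^{-10n}$. Let $R_j$ project onto the first $r$ vectors $u$ of a random orthonormal basis of $L_j$. There are at most $2^{5n}$ triples $(u,\phi,e)$ with $\K(\phi)\le3n$. So we can fix $R_j$ such that
$$\bra{v_{\phi,e}}R_j\ket{v_{\phi,e}}\le rx\|v_{\phi,e}\|^2\quad\text{for all $e$ and all $\phi$ with }\K(\phi)\le3n.$$

Put $P=\sum_jQ_j\otimes R_j$. Summing over $e$ and $j$ gives $\bra\phi P\ket\phi\le rx\bra\phi Q\otimes I\ket\phi$ whenever $\K(\phi)\le3n$. For heavy $\phi$ we have $\bra\phi P\ket\phi=0$. Hence
$$2^{-\HH(P)}\le\max\Big\{2^{-3n},\ \frac{40nr}{D}\cdot\frac{2qT}{D}\Big\}.$$
The bound claimed in the lemma is at most $3n+O(1)$, so the lemma follows.
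\end{proof}

The example with product states needs a rigidity property of polynomials. For $k\ge2$, let $X$ and $Z$ be the strings of length $k+1$ with even and odd weight, respectively. Write $x\sim z$ if $x\in X$ and $z\in Z$ differ in exactly one place.

\begin{lmm}\label{lmm:rigid}
There are distinct rationals $(s_z)_{z\in Z}$ with the following property. If complex polynomials $(p_x)_{x\in X}$ of degree less than $k$ satisfy $p_x(s_z)=p_{x'}(s_z)$ whenever $x\sim z$ and $x'\sim z$, then all the $p_x$ are equal.
\end{lmm}

\begin{proof}
We use Theorem 2.11 of \citet{AGL24}, which is implicit in \citet{BGM23}. It concerns a hypergraph with at least two vertices and nonempty edges, such that every partition $\mathcal A$ of the vertices satisfies
\begin{equation}\label{eq:wpc}
\sum_{\text{edges }e}\big(\#\{A\in\mathcal A:A\cap e\neq\emptyset\}-1\big)\ge k(|\mathcal A|-1).
\end{equation}
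Give each edge an indeterminate $S_e$, and each vertex an unknown polynomial $p_v$ of degree less than $k$, with one of these polynomials fixed to zero. Consider the linear equations $p_v(S_e)=p_{v'}(S_e)$, for $v,v'\in e$, in the unknown coefficients. The theorem states that this system has full column rank over $\mathbb F(\{S_e\})$, for every finite field $\mathbb F$.

The entries of the system are integer polynomials. So some maximal minor is a nonzero integer polynomial, and it is nonzero at some tuple of distinct rationals. It remains to check (\ref{eq:wpc}) for the vertex set $X$ and the edges $e_z=\{x:x\sim z\}$.

Deleting the last bit identifies both $X$ and $Z$ with the cube $\{0,1\}^k$. The edge $e_z$ becomes the ball of radius one about $z$. Let $B(A)$ be the set of points within distance one of $A$. The left side of (\ref{eq:wpc}) equals
$$\sum_{A\in\mathcal A}|B(A)|-2^k=\sum_{A\in\mathcal A}|B(A)\setminus A|.$$
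All parts but at most one have $|A|\le2^{k-1}$. Take such a part. If $B(A)$ is the whole cube, then $|B(A)\setminus A|\ge2^{k-1}\ge k$. Otherwise, removing $B(A)\setminus A$ disconnects the cube. The cube is $k$-vertex-connected, so again $|B(A)\setminus A|\ge k$.
\end{proof}

\begin{thr}[Tightness]\label{thr:tight}
Let $1\le\chi\le2^{n/2}$ be an integer.
\begin{enumerate}
\item[(a)] For each integer $0\le m<n$, there is an elementary projection $P$ of rank $2^m$ whose image has an orthonormal basis of bond dimension at most $\chi$, with
$$\HH(P)\gtrsim n-m+2\log\chi\gtrsim\G(P)+2\log\chi.$$
\item[(b)] There is an elementary projection $P$ whose image is spanned by states of bond dimension at most $\chi$, with $\HH(P)\gtrsim\G(P)+(n+4\log\chi)/3$.
\end{enumerate}
\end{thr}

\begin{proof}
(a) Let the second register be the last $a=\max\{1,2\lfloor\log\chi\rfloor\}$ qubits, and put $s=\min\{m,n-a\}$. Choose the $2^s$ strings $y$ of length $n-a$ with the smallest values of $\Tr\bmu(\pr y\otimes I)$. The projection $Q$ onto their span has $\G(Q\otimes I)\ge n-a-s$. Apply Lemma \ref{lmm:avoid} with $Q_y=\pr y$, $q=1$, $D=2^a$ and $r=2^{m-s}\le D/2$. The projection $P=\sum_y\pr y\otimes R_y$ has rank $2^m$, and
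$$\HH(P)\gtrsim(n-a-s)+a+(a-m+s)=n-m+a.$$
By continuity, the $R_y$ can be taken elementary. The image of $P$ has an orthonormal basis of states $\ket y\otimes\ket u$, which have bond dimension at most $2^{\lfloor a/2\rfloor}\le\chi$. Finally, $\G(P)\le n-m+O(1)$.\medskip

(b) In both cases below, the spanning vectors are almost linearly dependent, and what remains after they cancel is a state from Lemma \ref{lmm:avoid}. We use the fact that the projection onto the span of a linearly independent tuple depends continuously on the tuple.\medskip

\noindent\emph{Case $\chi<6$.} It suffices to obtain the gap $n/3$ with product states. Put $k=\lfloor n/3\rfloor-1$. The second register has $k+1$ qubits, and the first has $\ell=n-k-1\ge2k$. By averaging, some string $y$ of length $\ell$ and weight $k$ satisfies
\begin{equation}\label{eq:y}
\HH(\pr y\otimes I)\ge\G(\pr y\otimes I)\ge\log\binom\ell k\gtrsim2k.
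\end{equation}
Let $\gamma(s)$ be the product vector obtained from $\ket y$ by replacing each factor $\ket1$ with $\ket1+s\ket0$. Then
$$\gamma(s)=\sum_{j=0}^ks^j\Delta_j,$$
where the $\Delta_j$ are nonzero and orthogonal, $\Delta_0=\ket y$, and $\Delta_k=\ket{0^\ell}$. Let $Q$ project onto the span of $\Delta_1,\dots,\Delta_k$, and let $L$ be the span of the even weight strings $X$. Lemma \ref{lmm:avoid}, with the single projection $Q$ and with $q=k$, $D=2^k$, $r=1$, gives a state $\ket\psi=\sum_{x\in X}\psi_x\ket x$ such that
\begin{equation}\label{eq:psi}
\HH(Q\otimes\pr\psi)\gtrsim2k.
\end{equation}
By continuity, we may take $\ket\psi$ elementary with every $\psi_x\neq0$.

With the numbers $s_z$ of Lemma \ref{lmm:rigid}, define for $z\in Z$
$$u_z=\sum_{x\sim z}\frac{\psi_x}{\prod_{z':\,x\sim z',\,z'\neq z}(s_z-s_{z'})}\ket x.$$
For $c\in\mathbb C^Z$, let $p_x$ be the polynomial of degree at most $k$ through the $k+1$ points $(s_z,c_z)$ with $x\sim z$. By Lagrange interpolation, the coefficient of $\ket x$ in $\sum_zc_zu_z$ is $\psi_x$ times the coefficient of $s^k$ in $p_x$. In particular, the vectors $c^{(i)}=(s_z^i)_{z\in Z}$ satisfy
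\begin{equation}\label{eq:moments}
\sum_zc^{(i)}_zu_z=0\quad(0\le i<k),\qquad\sum_zc^{(k)}_zu_z=\ket\psi.
\end{equation}
Conversely, if $\sum_zc_zu_z=0$, then every $p_x$ has degree less than $k$, and Lemma \ref{lmm:rigid} makes them all equal. So $c^{(0)},\dots,c^{(k-1)}$ form a basis of the linear relations among the $u_z$. Extend them to a basis of $\mathbb C^Z$ by a set $\mathcal C$.

For $\epsilon>0$, let $V_\epsilon$ be the span of the $2|Z|$ vectors
\begin{equation}\label{eq:gens}
\gamma(\epsilon s_z)\otimes u_z,\qquad\gamma(\epsilon s_z)\otimes\ket z\qquad(z\in Z).
\end{equation}
The left sides below arise from these vectors by an invertible linear change. By (\ref{eq:moments}), as $\epsilon\to0$,
\begin{align*}
\epsilon^{i-k}\sum_zs_z^i\,\gamma(\epsilon s_z)\otimes u_z&\longrightarrow\Delta_{k-i}\otimes\ket\psi&&(0\le i<k),\\
\sum_zc_z\,\gamma(\epsilon s_z)\otimes u_z&\longrightarrow\ket y\otimes\sum_zc_zu_z&&(c\in\mathcal C),\\
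\gamma(\epsilon s_z)\otimes\ket z&\longrightarrow\ket y\otimes\ket z&&(z\in Z).
\end{align*}
The three groups of limits are mutually orthogonal. Each group is linearly independent, the second because $\mathcal C$ spans a complement of the relations. Hence the vectors (\ref{eq:gens}) are independent for small $\epsilon$, and the projection onto $V_\epsilon$ converges to a projection $P_0$ with
$$\pr{0^\ell}\otimes\pr\psi\ \preceq\ P_0\ \preceq\ Q\otimes\pr\psi+\pr y\otimes I.$$
The left inequality, with (\ref{eq:univ}) for $\sigma=\pr{0^\ell}\otimes I/2^{k+1}$, gives $\G(P_0)\lesssim k$. The right inequality, with (\ref{eq:y}), (\ref{eq:psi}) and the subadditivity of $2^{-\HH}$, gives $\HH(P_0)\gtrsim2k$. Fix a rational $\epsilon$ so small that passing to $V_\epsilon$ changes each quantity by at most $1$.

It remains to replace the $u_z$ by product vectors. Let $\beta_{z,i}$ be the coefficient in $u_z$ of the string obtained by flipping bit $i$ of $z$. Then
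$$\pi_z(\eta)=\bigotimes_{i=1}^{k+1}\big(\ket{z_i}+\eta\beta_{z,i}\ket{1-z_i}\big)=\ket z+\eta u_z+O(\eta^2).$$
So the span of the product vectors $\gamma(\epsilon s_z)\otimes\pi_z(\eta)$ and $\gamma(\epsilon s_z)\otimes\ket z$ tends to $V_\epsilon$ as $\eta\to0$. For a small rational $\eta>0$, its projection $P$ is elementary, and $\HH(P)-\G(P)\gtrsim k\gtrsim n/3$.\medskip

\noindent\emph{Case $\chi\ge6$.} Put $a=2\lfloor\log(\chi/3)\rfloor$, so that $2\le a\le n-4$. Put $k=\lfloor(n-a)/3\rfloor\ge1$ and $\ell=n-a-k\ge2k$. Use three consecutive registers of $\ell$, $k$ and $a$ qubits. By averaging, some $y\neq0^\ell$ has $\G(\pr y\otimes I)\ge\ell-1$.

Apply Lemma \ref{lmm:avoid} twice with $q=r=1$, once with $D=2^{k+a}$ and once with $D=2^a$. This gives a state $\ket\psi$ on the last two registers, and states $\ket{\theta_x}$ on the last register for $x\in\mathbb Z/2^k\mathbb Z$, such that
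$$P_1=\pr{0^\ell}\otimes\pr\psi,\qquad P_2=\sum_x\pr y\otimes\pr x\otimes\pr{\theta_x}$$
satisfy $\HH(P_1)\gtrsim2(k+a)$ and $\HH(P_2)\gtrsim\ell+2a\ge2(k+a)$. We may take these states elementary. Write $\ket\psi=\sum_x\ket x\otimes\psi_x$, and set
$$v_x=\ket y\ket x\ket{\theta_x}-\ket y\ket{x+1}\ket{\theta_{x+1}}+\epsilon\ket{0^\ell}\ket x\otimes\psi_x.$$
Each $v_x$ has bond dimension at most $3\cdot2^{a/2}\le\chi$, and $\sum_xv_x=\epsilon\ket{0^\ell}\ket\psi$. So the span of the $v_x$ is also the span of $\ket{0^\ell}\ket\psi$ and the $v_x$ with $x\neq0$. These vectors have independent limits as $\epsilon\to0$. The projection onto their span thus converges to some $P_0$ with $P_1\preceq P_0\preceq P_1+P_2$.

As before, $\G(P_0)\lesssim k+a$ and $\HH(P_0)\gtrsim2(k+a)$. A small rational $\epsilon>0$ gives an elementary $P$ with $\HH(P)-\G(P)\gtrsim k+a\gtrsim(n+4\log\chi)/3$.
\end{proof}

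\subsection{Tensor Products}

If two sets have no simple member, then neither does their Cartesian product. Subspaces behave differently. By Theorem \ref{thr:tight}, some projections of rank $2^{n-1}$ have $\HH(P)\gtrsim n$. Yet the tensor product of any two of them has a state of complexity $O(\log n)$ in its image.

\begin{cor}
Any two $n$ qubit projections $Q$ and $R$ of rank $2^m$ satisfy $\HH(Q\otimes R)\lesssim3(n-m)$. For each $0\le m<n$, some elementary pair of this rank has $\HH(Q\otimes R)\gtrsim3(n-m)$.
\end{cor}

\begin{proof}
We work on $2n$ qubits. Let $F=A\otimes B$, where $A$ and $B$ are $2^n\times2^m$ matrices of complex variables. This model has $d=4\cdot2^{n+m}$ parameters and complexity $O(\log n)$, and $Q\otimes R\in\mathcal P(F)$. Apply (\ref{eq:master}) with $\Pi=I$, $w=4^n$ and $\tau=4^m$. It gives $\HH(Q\otimes R)\lesssim2(n-m)+(n-m)$.

For the converse, averaging gives a diagonal projection $Q$ of rank $2^m$ with $\G(Q\otimes I)\ge n-m$. Apply Lemma \ref{lmm:avoid} to this single projection, with $D=2^n$ and $q=r=2^m$, and perturb $R$ to make it elementary.
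\end{proof}

\section{Quantum Data Compression}

Let $\rho$ be the density matrix of a qubit source, not necessarily computable, with von Neumann entropy $S$. Call a projection $P$ a \emph{code} for $\rho$ if $\Tr P\rho^{\otimes n}\ge1/2$. The scheme of \citet{Schumacher95} uses a code of rank $2^{nS+o(n)}$, spanned by orthogonal products of eigenvectors of $\rho$. \citet{Epstein23} argued from the rank that codes for sources of high entropy contain simple states, an argument that needs $P$ to be non-exotic. For weakly entangled codes, neither high entropy nor non-exoticness is needed.

\begin{thr}
Let $1\le\chi\le2^{n/2}$. The following hold, with constants independent of $\rho$.
\begin{enumerate}
\item[(a)] A code $P$ spanned by orthogonal states of bond dimension at most $\chi$ has $\HH(P)\lesssim2\log\chi$.
\item[(b)] A code $P$ of rank $r$ spanned by any states of bond dimension at most $\chi$ has
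$$\HH(P)\le\log r-nS+2\log\chi+O(n^{2/3}).$$
\item[(c)] Some code $P$ of rank at most $2^{nS+n^{2/3}}$ has $\Tr P\rho^{\otimes n}\ge1-O(n^{-1/3})$ and $\HH(P)\ge nS-2n^{2/3}$.
\end{enumerate}
\end{thr}

\begin{proof}
(a) Choose an elementary Hermitian matrix $\rho'$ of trace one and complexity $O(\log n)$ within $1/(2n)$ of $(1-1/n)\rho+I/(2n)$. Then $\rho'\succeq(1-1/n)\rho$, so $\rho'^{\otimes n}\succeq\rho^{\otimes n}/4$. Thus every code has $\Tr P\rho'^{\otimes n}\ge1/8$, and $\G(P)\lesssim0$ by (\ref{eq:univ}). Now apply Corollary \ref{cor:mps}.

(b) For a qubit density matrix $\sigma$ of entropy $S(\sigma)$, let $T_\sigma$ project onto the eigenspaces of $\sigma^{\otimes n}$ whose eigenvalues are within a factor $2^{n^{2/3}}$ of $2^{-nS(\sigma)}$. Its rank is at most $2^{nS(\sigma)+n^{2/3}}$. By Chebyshev's inequality, $\Tr T_\sigma\sigma^{\otimes n}\ge1-O(n^{-1/3})$, uniformly in $\sigma$.

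Since $\|\rho-\rho'\|=O(1/n)$, we have $nS(\rho')=nS\pm O(\log n)$. Also $\Tr PT_{\rho'}\rho'^{\otimes n}\ge1/16$, so $\Tr PT_{\rho'}\ge2^{nS-O(n^{2/3})}$. The projection $T_{\rho'}$ is specified by $\rho'$ and an interval of Hamming weights in its eigenbasis. So some elementary projection $\Pi$ of the same rank, with $\K(\Pi)=O(\log n)$, is within $8^{-n}$ of it. Apply (\ref{eq:span}) with this $\Pi$, for which $w\le2^{nS+O(n^{2/3})}$ and $\tau\ge2^{nS-O(n^{2/3})}$.

(c) Put $h=nS-2n^{2/3}$. Let $W$ project onto the span of the vectors $T_\rho\ket\phi$, over elementary states with $\K(\phi)<h$. Its rank is at most $2^h$, so $\Tr W\rho^{\otimes n}\le2^{-n^{2/3}}$. The projection $P=T_\rho-W$ annihilates each of these states $\ket\phi$. Hence $\HH(P)\ge h$.
\end{proof}

\begin{quote}
\textit{Schumacher's code contains a state of logarithmic complexity for every qubit source. For a source of positive entropy, a code of optimal rate can avoid all states of complexity $o(n)$, but only if every spanning set of the code contains a state of exponential bond dimension.}
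\end{quote}

\begin{thebibliography}{99}

\bibitem[Alrabiah et al.(2024)]{AGL24}
O. Alrabiah, V. Guruswami, and R. Li. Randomly punctured Reed--Solomon codes achieve list-decoding capacity over linear-sized fields. In \emph{STOC}, 2024. Numbering follows arXiv:2304.09445, version of March 2024.

\bibitem[Brakensiek et al.(2023)]{BGM23}
J. Brakensiek, S. Gopi, and V. Makam. Generic Reed--Solomon codes achieve list-decoding capacity. In \emph{STOC}, 2023.

\bibitem[Epstein(2019)]{Epstein19}
S. Epstein. On the algorithmic probability of sets. arXiv:1907.04776, 2019.

\bibitem[Epstein(2020)]{Epstein20}
S. Epstein. An extended coding theorem with application to quantum complexities. \emph{Information and Computation}, 275, 2020. arXiv:1511.05006.

\bibitem[Epstein(2023)]{Epstein23}
S. Epstein. A quantum EL theorem. arXiv:2301.08348, 2023.

\bibitem[G\'acs(2001)]{Gacs01}
P. G\'acs. Quantum algorithmic entropy. \emph{Journal of Physics A}, 34(35), 2001.

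\bibitem[G\'acs et al.(2001)]{GTV01}
P. G\'acs, J. Tromp, and P. Vit\'anyi. Algorithmic statistics. \emph{IEEE Transactions on Information Theory}, 47(6), 2001.

\bibitem[Hayden et al.(2004)]{HLSW04}
P. Hayden, D. Leung, P. Shor, and A. Winter. Randomizing quantum states: constructions and applications. \emph{Communications in Mathematical Physics}, 250, 2004.

\bibitem[Heintz and Schnorr(1980)]{HS80}
J. Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. In \emph{STOC}, 1980.

\bibitem[Lancien and Winter(2017)]{LW17}
C. Lancien and A. Winter. Approximating quantum channels by completely positive maps with small Kraus rank. arXiv:1711.00697, 2017.

\bibitem[Levin(2016)]{Levin16}
L. A. Levin. Occam bound on lowest complexity of elements. \emph{Annals of Pure and Applied Logic}, 167(10), 2016.

\bibitem[Pollack and Roy(1993)]{PR93}
R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 316, 1993.

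\bibitem[Schumacher(1995)]{Schumacher95}
B. Schumacher. Quantum coding. \emph{Physical Review A}, 51, 1995.

\bibitem[Tanner(1981)]{Tanner81}
R. M. Tanner. A recursive approach to low complexity codes. \emph{IEEE Transactions on Information Theory}, 27(5), 1981.

\bibitem[Vidal(2003)]{Vidal03}
G. Vidal. Efficient classical simulation of slightly entangled quantum computations. \emph{Physical Review Letters}, 91, 2003.

\bibitem[Vit\'anyi(2000)]{Vitanyi00}
P. Vit\'anyi. Three approaches to the quantitative definition of information in an individual pure quantum state. In \emph{15th IEEE Conference on Computational Complexity}, 2000.

\bibitem[Warren(1968)]{Warren68}
H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133, 1968.

\end{thebibliography}
\end{document}
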